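# A Short Proof of Screening Consistency for Forward Regression

Claude

*Autonomous unpublished manuscript*

Wang (2009) showed that forward regression (FR) collects every relevant predictor within an explicit number of steps, even when the number of predictors grows exponentially with a power of the sample size. We give a short proof of that theorem, with its original conditions and constant. The proof pairs the least squares residual with the error of the fitted coefficients. One chain of inequalities then shows that each step removes a fixed fraction of the total sum of squares, until the true model is covered. It uses no matrix inverse, no sparse eigenvalue lemma, and no union bound over models. The only probabilistic input is a chi-square tail bound. The argument also gives fewer steps under weaker conditions than the original theorem, as well as the screening consistency of the extended BIC.

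KEY WORDS: BIC; Forward regression; Greedy algorithm; Normal equations; Screening consistency.

## 1. INTRODUCTION

When a regression has far more predictors than observations, it is common to shorten the list of predictors before selecting a model. Such screening is safe only if the short list keeps every relevant predictor. Fan and Lv (2008) proved a guarantee of this kind for marginal correlation ranking. Wang (2009) proved one for forward regression (FR), without requiring the relevant predictors to be marginally correlated with the response.

Several authors have since refined or extended the analysis. Write $d_0$ for the size of the true model and $\beta_{\min}$ for its smallest absolute coefficient. Wang's bound on the number of steps is of order $d_0^2\beta_{\min}^{-4}$. Cheng, Feng, Li, and Lian (2015) lowered it to $d_0\beta_{\min}^{-2}$, and Li, Jia, and Song (2026) reached the corresponding order for partially linear models with measurement error. The work closest to ours is Zhu (2026), who obtained the order $\beta_{\min}^{-2}$ for a related algorithm in continuous-time regression. Greedy selection has also been studied by Barron, Cohen, Dahmen, and DeVore (2008), Das and Kempe (2011), Kozbur (2017), and Somani, Gupta, Jain, and Netrapalli (2018).

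These screening proofs face a common difficulty: the current model is random, and so is the projection onto it. They therefore control a projection or an inverse Gram matrix uniformly over small models, for example by a union bound or a perturbation argument.

Is such control necessary? We show that it is not. Our main inequality holds for every sparse coefficient vector that omits a relevant predictor, however that vector was produced. Least squares enters only through the normal equations, so the fitted coefficients never have to be computed or bounded above. This yields Wang's Theorem 1 in full. It also reduces his step bound to order $\beta_{\min}^{-2}$ and relaxes his rate condition $\xi+6\xi_0+12\xi_{\min}<1$ to $\xi+4\xi_{\min}<1$.

Section 2 sets out the model and the algorithm, and Section 3 states the results. Section 4 compares the proof with earlier ones, and Section 5 concludes. Complete proofs are in the Appendices.

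## 2. FORWARD REGRESSION METHOD

### 2.1 The Model and Notations

We observe independent and identically distributed pairs $(\mathbf X_i,Y_i)$, $1\le i\le n$, with $\mathbf X_i=(X_{i1},\dots,X_{id})^\top$, $d>n$, and

$$Y_i=\mathbf X_i^\top\boldsymbol\beta+\varepsilon_i. \tag{2.1}$$

The noise $\varepsilon_i$ has mean zero and is independent of $\mathbf X_i$. (Independence is implicit in Wang (2009), where it is used after (B.8).) The variables are standardized so that $E(X_{ij})=0$ and $\operatorname{var}(X_{ij})=\operatorname{var}(Y_i)=1$. Put $\boldsymbol\Sigma=\operatorname{cov}(\mathbf X_i)$.

A model is a set $\mathcal M\subset\{1,\dots,d\}$. The true model $\mathcal T=\{j:\beta_j\ne0\}$ has size $d_0\ge1$, and $\beta_{\min}=\min_{j\in\mathcal T}|\beta_j|$. Let $\mathfrak X$ be the $n\times d$ design matrix, with columns $\mathfrak X_j$. Let $\mathfrak Y$ and $\boldsymbol{\mathcal E}$ be the response and noise vectors. The $L_2$ and $L_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\lceil t\rceil$ is $t$ rounded up to an integer. Finally,

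$$\mathrm{RSS}(\mathcal M)=\min\big\{\|\mathfrak Y-\mathfrak X\boldsymbol\gamma\|^2:\ \gamma_j=0\text{ for all }j\notin\mathcal M\big\}.$$

### 2.2 The FR Algorithm

FR starts from $\mathcal S^{(0)}=\emptyset$. For $k=1,\dots,n$, it sets

$$\mathcal S^{(k)}=\mathcal S^{(k-1)}\cup\{a_k\},\qquad a_k\in\arg\min_{j\notin\mathcal S^{(k-1)}}\mathrm{RSS}\big(\mathcal S^{(k-1)}\cup\{j\}\big).$$

Ties may be broken in any way.

## 3. THEORETICAL PROPERTIES

### 3.1 The Technical Conditions

The conditions are those of Wang (2009). None of the constants depends on $n$.

(C1) *Normality.* $\mathbf X_i$ and $\varepsilon_i$ are normally distributed.

(C2) *Eigenvalues.* $0<2\tau_{\min}<\lambda_{\min}(\boldsymbol\Sigma)\le\lambda_{\max}(\boldsymbol\Sigma)<\tau_{\max}/2<\infty$.

(C3) *Coefficients.* $\|\boldsymbol\beta\|\le C_\beta$ and $\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$, where $C_\beta,\nu_\beta,\xi_{\min}>0$.

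(C4) *Dimensions.* $\log d\le\nu n^{\xi}$ and $d_0\le\nu n^{\xi_0}$, where $\xi+6\xi_0+12\xi_{\min}<1$.

Since $d>n$ and $d_0\ge1$, condition (C4) forces $\xi>0$ and $\xi_0\ge0$. Hence it implies

$$\log d\le\nu n^\xi\quad\text{and}\quad\xi+4\xi_{\min}<1. \tag{3.1}$$

### 3.2 The Screening Consistency

Write $\tau=\tau_{\min}$, and define

$$m=\big\lceil 2\tau^{-2}\beta_{\min}^{-2}\big\rceil,\qquad K=2\tau_{\max}\nu C_\beta^2\tau^{-2}\nu_\beta^{-4}.$$

**Theorem 1.** *Consider model (2.1).*

*(a) If (C1) holds, $\lambda_{\min}(\boldsymbol\Sigma)\ge2\tau>0$, and $m\le n$, then*

$$P\big(\mathcal T\not\subset\mathcal S^{(m)}\big)\le4(d+2)^2\exp\Big(-\frac{n\tau^2}{128\,m^2}\Big). \tag{3.2}$$

*(b) If (C1)–(C4) hold, then as $n\to\infty$,*

$$P\Big(\mathcal T\subset\mathcal S^{(\lceil K\nu n^{2\xi_0+4\xi_{\min}}\rceil)}\Big)\to1.$$

Part (b) is exactly Theorem 1 of Wang (2009). The bound (3.2) already tends to zero under (3.1) and the lower bound on $\beta_{\min}$. The constants $\tau_{\max}$, $C_\beta$, and $\xi_0$ are needed only to compare $m$ with Wang's step count.

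### 3.3 A BIC Criterion

To choose a model on the path, Wang (2009) uses the criterion of Chen and Chen (2008),

$$\mathrm{BIC}(\mathcal M)=\log\{\mathrm{RSS}(\mathcal M)/n\}+n^{-1}|\mathcal M|(\log n+2\log d).$$

We take $\log0=-\infty$. Let $\widehat{\mathcal S}$ minimize the criterion among $\mathcal S^{(1)},\dots,\mathcal S^{(L)}$, where $m\le L\le n$.

**Theorem 2.** *Under (2.1) and (C1)–(C4), with probability tending to one, $\mathrm{BIC}(\mathcal S^{(k)})$ decreases strictly until the path covers $\mathcal T$. Consequently, $P(\mathcal T\subset\widehat{\mathcal S})\to1$.*

The case $L=n$ is Wang's Theorem 2. We allow shorter paths because a saturated model has zero RSS and so always minimizes the criterion, a point also made by Li, Jia, and Song (2026).

## 4. COMPARISON WITH EARLIER PROOFS

Wang (2009) first proves a two-sided sparse eigenvalue lemma. He then splits the gain of one step into a projected signal and a projected noise, and bounds the noise by a union bound over all small models. Finally, he repeats a counting argument once for each relevant predictor. Cheng et al. (2015) sharpen the signal bound, but keep the sparse eigenvalues, the projections, and the repeated count. Li, Jia, and Song (2026) also go through a sparse eigenvalue theorem.

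Zhu (2026) works, as we do, from entrywise covariance bounds and a single count of explained variance. His route to a large residual covariance has two stages. A Schur complement bound first gives a large population residual covariance (his equation (11)). A separate stability result (his Proposition 3) then shows that the sample Gram submatrices are invertible and transfers the bound to the sample. Here both stages are replaced by (A.2) and (A.3) below, which are obtained directly in the sample. The direct route also tolerates more error. For models of size $q$, his transfer asks for an entrywise error of order $\beta_{\min}/q$, whereas order $1/m$ suffices in our Lemma 1 for models of size $m$.

The individual devices are familiar:

- Pairing the residual with the target is standard in greedy approximation (Barron et al. 2008). A noiseless version is Wang's (B.5).
- Bounding the error of a quadratic form by the largest entrywise error times a squared $L_1$ norm appears in Wang's Appendix A, and in van de Geer and Bühlmann (2009).
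- The principle that an omitted predictor forces a large drop in RSS underlies Wang's proof. Somani et al. (2018) use it for orthogonal matching pursuit.
- The order $\beta_{\min}^{-2}$ and the population analogue of (A.4) are in Zhu (2026).

Our contribution is to apply the first two devices to the actual noisy residual, so that one inequality handles the design, the noise, and the randomness of the selected model.

## 5. CONCLUDING REMARKS

Normality is used only for the tail bound (B.1), so other distributions can be treated by replacing that bound. The proof also covers orthogonal matching pursuit, which selects the predictor with the largest absolute inner product with the residual. That predictor satisfies (A.4), and hence (A.5).

As a function of $\beta_{\min}$ alone, the order of $m$ cannot be improved. If $\boldsymbol\Sigma$ is the identity and all nonzero coefficients equal $(2d_0)^{-1/2}$, then at least $d_0=\beta_{\min}^{-2}/2$ steps are needed. When $d_0$ is much smaller than $\beta_{\min}^{-2}$, bounds in terms of $d_0$ can be better. Such bounds take further work; see Kozbur (2017) and Zhu (2026).

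## APPENDIX A: A LEMMA AND ITS PROOF

Assume $\lambda_{\min}(\boldsymbol\Sigma)\ge2\tau>0$. Since $\boldsymbol\Sigma$ has unit diagonal, $\tau\le1/2$. Also, $2\tau d_0\beta_{\min}^2\le\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta\le\operatorname{var}(Y_i)=1$. The definition of $m$ therefore gives

$$d_0\le m\quad\text{and}\quad m\beta_{\min}^2\ge1. \tag{A.1}$$

Let $\mathbf Z_i=(\mathbf X_i^\top,\varepsilon_i,Y_i)^\top\in\mathbb R^{d+2}$, and let $\Delta$ be the largest error among its sample second moments:

$$\Delta=\max_{a,b}\Big|n^{-1}\sum_{i=1}^nZ_{ia}Z_{ib}-E(Z_{1a}Z_{1b})\Big|.$$

**Lemma 1.** *Suppose $\Delta\le\tau/(4m)$. If $|\mathcal M|\le m$ and $\mathcal T\not\subset\mathcal M$, then some $j\in\mathcal T\setminus\mathcal M$ satisfies*

$$\mathrm{RSS}(\mathcal M)-\mathrm{RSS}(\mathcal M\cup\{j\})>\|\mathfrak Y\|^2/m.$$

*Proof.* Let $\boldsymbol\gamma$ attain the minimum that defines $\mathrm{RSS}(\mathcal M)$. Put $\mathbf v=\boldsymbol\beta-\boldsymbol\gamma$, so that the residual is $\mathbf r=\mathfrak Y-\mathfrak X\boldsymbol\gamma=\mathfrak X\mathbf v+\boldsymbol{\mathcal E}$.

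Outside $\mathcal M$ we have $v_j=\beta_j$. By (A.1), $\mathbf v$ has at most $2m$ nonzero entries, so $\|\mathbf v\|_1^2\le2m\|\mathbf v\|^2$. The right side is at least $2m\beta_{\min}^2\ge1$, so it bounds $\|\mathbf v\|_1$ as well. Since $E(X_{ij}\varepsilon_i)=0$, the definition of $\Delta$ gives

$$
\begin{aligned}
n^{-1}\mathbf v^\top\mathfrak X^\top\mathbf r
&=n^{-1}\mathbf v^\top\mathfrak X^\top\mathfrak X\mathbf v+n^{-1}\mathbf v^\top\mathfrak X^\top\boldsymbol{\mathcal E}\\
&\ge\mathbf v^\top\boldsymbol\Sigma\mathbf v-\Delta\|\mathbf v\|_1^2-\Delta\|\mathbf v\|_1\\
&\ge(2\tau-4m\Delta)\|\mathbf v\|^2\ \ge\ \tau\|\mathbf v\|^2.
\end{aligned}\tag{A.2}
$$

The normal equations say that $\mathfrak X_j^\top\mathbf r=0$ for $j\in\mathcal M$. Hence

$$\sum_{j\in\mathcal T\setminus\mathcal M}\beta_j\,\mathfrak X_j^\top\mathbf r=\mathbf v^\top\mathfrak X^\top\mathbf r\ge n\tau\|\mathbf v\|^2\ge\sum_{j\in\mathcal T\setminus\mathcal M}n\tau\beta_j^2. \tag{A.3}$$

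Some term of the left sum is at least the matching term of the right sum. For that $j$,

$$|\mathfrak X_j^\top\mathbf r|\ge n\tau\beta_{\min}. \tag{A.4}$$

Now $\mathrm{RSS}(\mathcal M\cup\{j\})\le\min_t\|\mathbf r-t\mathfrak X_j\|^2$. Both $\|\mathfrak X_j\|^2$ and $\|\mathfrak Y\|^2$ are at most $n(1+\Delta)<\sqrt2\,n$, because $\Delta\le1/8$. Therefore

$$\mathrm{RSS}(\mathcal M)-\mathrm{RSS}(\mathcal M\cup\{j\})\ge\frac{(\mathfrak X_j^\top\mathbf r)^2}{\|\mathfrak X_j\|^2}\ge\frac{n\tau^2\beta_{\min}^2}{\sqrt2}\ge\frac{\sqrt2\,n}{m}>\frac{\|\mathfrak Y\|^2}{m}. \tag{A.5}$$

This proves the lemma. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Step 1 (Counting).* Suppose $\Delta\le\tau/(4m)$ and $\mathcal T\not\subset\mathcal S^{(m)}$. Then Lemma 1 applies to each of $\mathcal S^{(0)},\dots,\mathcal S^{(m-1)}$. FR takes the best available predictor, so each of its first $m$ steps lowers the RSS by more than $\|\mathfrak Y\|^2/m$. This is impossible, since the RSS starts at $\|\mathfrak Y\|^2$ and stays nonnegative. Thus $\Delta\le\tau/(4m)$ implies $\mathcal T\subset\mathcal S^{(m)}$.

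*Step 2 (Probability).* We use the standard bound $P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$ for $0<t<1$ (Wainwright 2019, Example 2.11).

Any two coordinates $U,V$ of $\mathbf Z_i$ are jointly normal, with mean zero and variance at most one. Write $UV=A^2-B^2$, where $A=(U+V)/2$ and $B=(U-V)/2$. Then $\operatorname{var}(A)+\operatorname{var}(B)\le1$. The sample means of $A^2$ and $B^2$ are distributed as $\operatorname{var}(A)\chi_n^2/n$ and $\operatorname{var}(B)\chi_n^2/n$. So the sample mean of $UV$ is within $t$ of its expectation, except with probability at most $4e^{-nt^2/8}$. Summing over pairs of coordinates gives

$$P(\Delta>t)\le4(d+2)^2e^{-nt^2/8}. \tag{B.1}$$

Taking $t=\tau/(4m)$ proves (a).

*Step 3 (Wang's constant).* By (C3), $m=O(n^{2\xi_{\min}})$. By (3.1), it follows that $m=o(n)$ and $\log d=o(n/m^2)$. Hence the bound (3.2) tends to zero.

Conditions (C2)–(C4) also give $\tau_{\max}\ge1$, $\nu n^{\xi_0}\ge1$, and $C_\beta\ge\beta_{\min}\ge\nu_\beta n^{-\xi_{\min}}$. Therefore

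$$K\nu n^{2\xi_0+4\xi_{\min}}=\frac{2}{\tau^2}\cdot\tau_{\max}(\nu n^{\xi_0})^2\cdot\frac{C_\beta^2}{(\nu_\beta n^{-\xi_{\min}})^4}\ge\frac{2}{\tau^2\beta_{\min}^2}.$$

The step count in (b) is thus at least $m$, and by (C4) it is at most $n$ for large $n$. Since the models are nested, (b) follows. ∎

## APPENDIX C: PROOF OF THEOREM 2

Work on the event $\Delta\le\tau/(4m)$, whose probability tends to one by Appendix B. The first index $k^*$ with $\mathcal T\subset\mathcal S^{(k^*)}$ then satisfies $k^*\le m\le L$. For $k<k^*$, Lemma 1 and $\mathrm{RSS}(\mathcal S^{(k)})\le\|\mathfrak Y\|^2$ give

$$\mathrm{RSS}(\mathcal S^{(k+1)})<(1-1/m)\,\mathrm{RSS}(\mathcal S^{(k)}).$$

In particular, $\mathrm{RSS}(\mathcal S^{(k)})>0$. Using $\log(1-1/m)\le-1/m$ and $\log n\le\log d\le\nu n^\xi$, we obtain

$$\mathrm{BIC}(\mathcal S^{(k+1)})-\mathrm{BIC}(\mathcal S^{(k)})\le-1/m+3\nu n^{\xi-1}.$$

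The right side does not depend on $k$. It is negative for large $n$, because $m=O(n^{2\xi_{\min}})$ and $\xi+2\xi_{\min}<1$. So no index below $k^*$ minimizes the criterion, and $\mathcal T\subset\widehat{\mathcal S}$. ∎

## REFERENCES

Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008), "Approximation and Learning by Greedy Algorithms," *The Annals of Statistics*, 36, 64–94.

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

Cheng, M.-Y., Feng, S., Li, G., and Lian, H. (2015), "Greedy Forward Regression for Variable Screening," arXiv:1511.01124.

Das, A., and Kempe, D. (2011), "Submodular Meets Spectral: Greedy Algorithms for Subset Selection, Sparse Approximation and Dictionary Selection," in *Proceedings of the 28th International Conference on Machine Learning*.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space" (with discussion), *Journal of the Royal Statistical Society, Ser. B*, 70, 849–911.

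Kozbur, D. (2017), "Sharp Convergence Rates for Forward Regression in High-Dimensional Sparse Linear Models," arXiv:1702.01000.

Li, J., Jia, W., and Song, W. (2026), "Corrected Profiled Forward Feature Screening for Ultrahigh Dimensional Partially Linear Models With Measurement Error," arXiv:2612.46830.

Somani, R., Gupta, C., Jain, P., and Netrapalli, P. (2018), "Support Recovery for Orthogonal Matching Pursuit: Upper and Lower Bounds," in *Advances in Neural Information Processing Systems*, 31.

van de Geer, S. A., and Bühlmann, P. (2009), "On the Conditions Used to Prove Oracle Results for the Lasso," *Electronic Journal of Statistics*, 3, 1360–1392.

Wainwright, M. J. (2019), *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge: Cambridge University Press.

Wang, H. (2009), "Forward Regression for Ultra-High Dimensional Variable Screening," *Journal of the American Statistical Association*, 104, 1512–1524.

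Zhu, H. (2026), "Ultra-High-Dimensional Spot Support Screening in Continuous-Time Regression," arXiv:2608.08582.
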